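\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\allowdisplaybreaks

\begin{document}
\title{Offloading with Unknown Breakpoints: How Small Tasks and Energy Budgets Can Break the $\sqrt{T}$ Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When mean latencies jump at unknown times, a standard bandit learner suffers regret of order $\sqrt T$, even if the best node is always better by a constant. Offloading is different: a task reveals the speed of a node whatever its size, but its cost is proportional to its size. We determine what breakpoints cost in this setting, assuming that they are fixed before the run.

For a general system with a known workload distribution and energy budgets, we give one scheme that needs no information about the breakpoints or gaps. At every sequence of means bounded away from the ends of their range, its regret is either polylogarithmic per change or locally minimax optimal, up to factors polynomial in the number of nodes and in $\log T$. Optimality is among schemes that meet the budgets in conditional expectation in every slot.

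For $N+1$ always accessible nodes, one task per slot and no budgets, we find the minimax regret over all schemes up to logarithmic factors. It is $\min_{0<r\le1}\{T\Delta\Lambda(r)+NS/(r\Delta)\}$, where $\Lambda$ is the Lorenz curve of the task sizes, $S\ge2(N+1)$ counts the initial means and their changes, and $\Delta\in[\sqrt{NS/T},1/4]$ is the gap. This rate is attained without knowing $\Lambda$, $S$ or $\Delta$. Every exponent of $T$ in $(0,1/2]$ occurs, and exponential sizes give $T^{1/3}$.
\end{abstract}

\begin{IEEEkeywords}
Task offloading, fog computing, non-stationary bandits, energy constraints, local minimax regret, learning-aided control.
\end{IEEEkeywords}

\section{Introduction}

An IoT device that offloads tasks must learn how fast its fog nodes are while keeping every node within an energy budget. Gao, Huang, Shao and Yang \cite{gao} proposed the LAGO scheme for this problem and bounded its regret when mean latencies never change. They suggested adding a change detector when there are breakpoints. They also observed in simulations that energy control explores on its own. How much breakpoints must cost, and how much the structure of offloading helps, remained open.

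Three difficulties stand in the way. The \textit{first} is that an idle node may improve unnoticed, so it must be probed forever. In standard bandits this forces regret $\Omega(\sqrt T)$ with only two breakpoints and constant gaps \cite{gm}. The \textit{second} is that a probe has no fixed price here. In the model of \cite{gao}, a tiny task reveals as much as a huge one, and a node that the budgets keep busy is monitored for free. The \textit{third} is that the right amount of probing depends on the unknown changes. The general methods that adapt to them \cite{ago,cllw,master} are calibrated to a $\sqrt T$ target.

\begin{table}[!h]
\centering
\caption{Comparison with related works (cumulative regret, dependence on $T$ only)}
\begin{tabular}{|c|c|c|c|c|}
\hline
&Breakpoints&Probes with small tasks&Budgets&Regret\\\hline
\cite{gao}&None&No&Yes&$\tilde O(\sqrt T)+O(T/V)$, $V$ tunable\\\hline
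\cite{wgl}&None&Yes&No&$O(\log T)$ or $O(1)$\\\hline
\cite{gm}&Number known&No&No&$\tilde\Theta(\sqrt T)$\\\hline
\cite{ago,cllw,master}&Number unknown&No&No&$\tilde O(\sqrt T)$\\\hline
This paper&Number unknown&Yes&Yes (known workload law)&Instance-dependent, down to polylogarithmic\\\hline
\end{tabular}
\end{table}

Our contributions are as follows.
\begin{itemize}
\item[$\diamond$]\textbf{Problem Formulation:} We add breakpoints, fixed in advance but otherwise arbitrary, to the model of \cite{gao}. We assume no minimum spacing or size of the changes. To each sequence of means we attach a \emph{tracking complexity} $\cC$.
\item[$\diamond$]\textbf{Algorithm Design:} We propose \emph{Probe-and-Refute Offloading} (PRO). It freezes its estimates and tries to refute them with random bursts of probing, giving the same budget to every probing intensity.
\item[$\diamond$]\textbf{Theoretical Analysis:} For a known workload law and interior means, PRO has regret at most $\cC$, up to factors polynomial in the number of nodes and in $\log T$ (Theorem~\ref{th:up}). Unless $\cC$ is already of the order of the number of changes, a local minimax lower bound of order $\cC$ holds at every such sequence, for schemes that meet the budgets in each slot in conditional expectation (Theorem~\ref{th:low}).
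\item[$\diamond$]\textbf{Explicit Rates:} With one task per slot, full access and no budgets, the Lorenz curve of the task sizes gives the minimax regret up to logarithms, in the parameter range of Theorem~\ref{th:size}. With finitely many workload states, budgets that make the unique optimal allocation use every node reduce the cost of a change to a polylogarithm of $T$ (Corollary~\ref{cor}).
\end{itemize}

Section~\ref{s:rel} reviews earlier work. Sections~\ref{s:mod} and~\ref{s:form} set up the problem, and Section~\ref{s:alg} describes PRO. Section~\ref{s:an} states the theorems, Section~\ref{s:case} applies them, and Section~\ref{s:con} concludes. The proofs are in the appendices.

\section{Related Work}\label{s:rel}

\textbf{Online Learning for Offloading:} LAGO \cite{gao} combines confidence bounds with virtual queues \cite{neely}. Unlike our general scheme, it does not need the workload distribution. The idea of exploring when the load is low is due to Wu \textit{et al.} \cite{wgl}, and Sun \textit{et al.} \cite{sun} applied it to offloading. Their guarantees concern arms with fixed means, where at most a logarithmic term can be saved. With breakpoints, we show that the saving is a power of $T$.

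\textbf{Bandits with Breakpoints:} The $\sqrt T$ barrier is due to Garivier and Moulines \cite{gm}, and our lower bounds extend their hidden-window construction. Auer \textit{et al.} \cite{ago} and Chen \textit{et al.} \cite{cllw} adapted to an unknown number of changes through random replays at several time scales, an idea that we also use. Later works gave a black-box reduction \cite{master}, counted only significant changes \cite{sk}, and treated oblivious adversarial losses \cite{zhang}. These bounds are of order $\sqrt T$ once significant changes occur. Logarithmic rates are known with side observations \cite{ym}, or when all arms change together and detectably \cite{mm}. Liu \textit{et al.} \cite{ljl} studied non-stationary knapsack constraints under variation budgets.

\textbf{Complexity Measures:} Our monitoring cost $D_\lambda$ is the decision-estimation coefficient of Foster \textit{et al.} \cite{dec}, evaluated at the true mean instead of the worst reference model. Instance-wise optimality in stationary problems is studied in \cite{gl,wf}. Our notion of local minimax optimality is in the spirit of Cai and Low \cite{cl}. The new step is to attain the coefficient of the true, changing means with no tuning.

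\section{System Model}\label{s:mod}

\subsection{Basic Model}
Node $0$ is the device and nodes $1,\dots,N$ are fog nodes, with $N\ge1$. There are $d=2N+1$ unknown \emph{unit latencies}: the time per cycle of each node and the time per bit of each link. We call them coordinates and index them by $j$. Each slot $t=1,\dots,T$ has three stages.

\textbf{Stage 1:} \textit{Arrival.} The device sees a \emph{state}, drawn i.i.d.\ over slots. It lists the accessible nodes, a bounded number of tasks with their bits and cycles, and the energy coefficients.

\textbf{Stage 2:} \textit{Assignment.} The device assigns each task to an accessible node. This puts work $w_j(t)\ge0$ on coordinate $j$.

\textbf{Stage 3:} \textit{Feedback.} Coordinate $j$ has unit latency $Y_j(t)\in[0,1]$, which is observed if and only if $w_j(t)>0$.\footnote{In \cite{gao} each task draws its own rates. Our upper bounds then apply unchanged if one observation per coordinate and slot is kept.}

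The vectors $Y(t)$ are independent of each other and of the states. Their means $\mu_1,\dots,\mu_T\in[0,1]^d$ form an unknown deterministic sequence. We count the initial values and the changes by
\[
S=d+\#\{(t,j):\mu_{t,j}\ne\mu_{t-1,j}\}.
\]

\subsection{Optimization Objectives}
\textbf{Task Latency:} The latency of slot $t$ is $\sum_jw_j(t)Y_j(t)$. Let $W$ be the total of bits and cycles arriving in a slot, scaled so that $\E W=1$. A \emph{rule} $\pi$ maps states to distributions over assignments. Under $\pi$, put
\[
u_j(\pi)=\E w_j,\qquad x_j(\pi)=\Pr\{w_j>0\}.
\]
Thus $u$ determines cost and $x$ determines information. Both are linear under mixing of rules.

\textbf{Energy Consumption:} The energy $E_n(t)$ spent by node $n$ is a known integrable function of the state and the assignment. A rule is \emph{compliant} if $\E E_n\le b_n$ for all $n$, where $b_n\in(0,\infty]$ is the budget. We assume that the set $\Pi$ of compliant rules is nonempty. Its image under $(x,u)$ is convex, and is compact by weak-$*$ compactness of the rules.

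A scheme is \emph{compliant} if, given the past, it applies a rule $\pi_t\in\Pi$ in every slot. It then satisfies the long-term energy constraints of \cite{gao}. Without budgets, every scheme is compliant.

\subsection{The Size Model}
The \emph{size model} isolates the effect of task sizes. One task of size $W>0$ arrives per slot, all nodes are accessible, and there are no budgets. Each node has a single coordinate, so $d=N+1$, and the chosen node receives work $W$. If $Q$ is the quantile function of $W$, its \emph{Lorenz curve} is
\[
\Lambda(r)=\int_0^rQ(v)\,dv .
\]
This is the share of the work carried by the smallest fraction $r$ of the tasks. It is convex, $\Lambda(1)=1$, and $\Lambda(r)/r$ is nondecreasing.

\section{Problem Formulation}\label{s:form}

In each slot we compare with the best compliant rule for the current means. The cumulative regret is
\[
R(T)=\E\sum_{t=1}^Tg_{\mu_t}(\pi_t),\qquad
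g_\mu(\pi)=\langle\mu,u(\pi)\rangle-\min_{\pi'\in\Pi}\langle\mu,u(\pi')\rangle\in[0,1].
\]

\textbf{Tracking Complexity:} Write $\|\delta\|_\pi^2=\sum_jx_j(\pi)\delta_j^2$. For $\lambda>0$, define
\begin{equation}\label{e:D}
F_\lambda(\pi;\mu)=\max_{\mu'\in[0,1]^d}\big\{g_{\mu'}(\pi)-\lambda\|\mu'-\mu\|_\pi^2\big\},\qquad
D_\lambda(\mu)=\min_{\pi\in\Pi}F_\lambda(\pi;\mu).
\end{equation}
The function $F_\lambda$ is convex in $\pi$ and is at least $g_\mu(\pi)$. Also $D_\lambda\in[0,1]$ is nonincreasing in $\lambda$.

Informally, a change from $\mu$ to $\mu'$ stays hidden for about $1/\|\mu'-\mu\|_\pi^2$ slots. So $D_\lambda(\mu)$ is the cost per slot of monitoring well enough that a change adds at most about $\lambda$ to the regret. The tracking complexity of the sequence is
\begin{equation}\label{e:C}
\cC=\inf_{\lambda\ge1}\Big\{\lambda S+\sum_{t=1}^TD_\lambda(\mu_t)\Big\}.
\end{equation}
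Our goal is to attain $\cC$ although neither term in \eqref{e:C} is known.

\section{Algorithm Design}\label{s:alg}

Throughout, $C$ denotes a universal constant whose value may change, and
\[
\ell=\lceil\log_2(4dT)\rceil,\quad H=50\ell^2,\quad\Gamma=64\ell H,\quad K=\lceil\log_2T\rceil,\quad\lambda_k=2^k .
\]

\subsection{Online Learning by Refutation}
Each coordinate keeps a set of candidates, initially $\{0,1/T,\dots,1\}$, and an estimate $\hat\mu_j$, initially a median candidate. After each observation of $j$, and for every $k$, we delete the candidates farther than $3\sqrt{\ell/k}$ from the average of its last $k$ stored observations. The candidates therefore always form an interval of the grid.

The estimate stays fixed until it is deleted, in which case it is \emph{refuted}. It is then replaced by a median of the remaining candidates, as in the halving algorithm \cite{little}. If none remain, we first \emph{reset} the coordinate: the grid is restored and its stored observations are discarded.

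An \emph{epoch} ends after any slot in which an estimate is refuted, and after any slot whose index is a power of two. The vector $\hat\mu$ is constant in an epoch.

\subsection{Probing with Equal Budgets}
Each epoch uses a \emph{menu}, consisting of compliant rules $\pi^0,\dots,\pi^K$ and costs $1\ge c_0\ge\dots\ge c_K\ge0$. We call $k$ the \emph{level} of $\pi^k$. Low levels probe harder and cost more.

The epoch is divided into \emph{phases} of lengths $m=1,2,4,\dots$. In a phase of length $m$, set
\begin{equation}\label{e:sched}
h=\min\{k:\Gamma\lambda_k\ge mc_k\},\qquad B=\Gamma\lambda_h,\qquad \rho_k=\min\{1,B/(mc_k)\}\quad(k\le h).
\end{equation}
Here $h\le K$ and $\rho_h=1$, with $B/0=\infty$. The \emph{dyadic blocks} of the phase are the phase itself, its halves, their halves, and so on. For each $k\le h$ and each dyadic block, we independently \emph{switch on} level $k$ on that block with probability $\rho_k$. A level is \emph{active} in a slot if it is switched on in some block containing the slot.

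\begin{algorithm}[!h]
\caption{Probe-and-Refute Offloading (PRO)}
\begin{algorithmic}[1]
\State Initialize the candidates and estimates.
\For{each epoch}
\State Build a menu for the current $\hat\mu$.
\For{each phase, of length $m=1,2,4,\dots$}
\State Switch on levels according to \eqref{e:sched}.
\For{each slot of the phase}
\State Draw an active level $k$ uniformly and assign the tasks by $\pi^k$.
\State Update the candidates and replace any refuted estimates.
\State If the epoch has ended, go to the next epoch.
\EndFor
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\textit{Remark 1:} Level $h$ would be the right choice if changes were rare. The bursts at lower levels guard against many short changes. Their probabilities are set by the costs $c_k$, not by a fixed power of time, which is what permits rates other than $\sqrt T$.

\subsection{Two Menus}
\textbf{General Menu:} This menu uses the law of the state. Put $\beta_k=\lambda_k/(4d^2)$ and
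\[
c_k=D_{2\beta_k}(\hat\mu),\qquad\Pi_k=\{\pi\in\Pi:F_{2\beta_k}(\pi;\hat\mu)\le2c_k\}.
\]
For each $j$, take a rule that maximizes $x_j$ over $\Pi_k$. Let $\pi^k$ be the uniform mixture of these $d$ rules. We make no claim that this menu is efficiently computable.

\textbf{Size Menu:} This menu is for the size model and uses only $\E W=1$. Let $\hat n$ minimize $\hat\mu_n$, let $\hat\Delta_n=\hat\mu_n-\hat\mu_{\hat n}$, and let $\hat\Delta=\min_{n\ne\hat n}\hat\Delta_n$. Let $t_0$ be the largest power of two below the first slot of the epoch, with $t_0=0$ in the first epoch. For level $k$, put
\[
\varepsilon_k=\frac{8N}{\lambda_k},\quad
y_{k,n}=\frac{\varepsilon_k}{2N(\hat\Delta_n+\varepsilon_k)},\quad
p_k=\frac{\varepsilon_k}{2(\hat\Delta+\varepsilon_k)},\quad
q_k=\max\Big\{p_k,\frac{24\ell}{t_0}\Big\}.
\]
Note that $\sum_{n\ne\hat n}y_{k,n}\le p_k\le1/2$.
\begin{itemize}
\item If $q_k>1/8$, rule $\pi^k$ sends the task to each $n\ne\hat n$ with probability $y_{k,n}$. Set $\theta_k=1$.
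\item Otherwise, take as threshold the $\lceil2q_kt_0\rceil$-th smallest of the first $t_0$ sizes, breaking all ties by independent uniform tags. A task below the threshold goes to each $n\ne\hat n$ with probability $y_{k,n}/q_k$. Let $\theta_k$ be the smaller of the threshold and $1$.
\end{itemize}
All other tasks go to $\hat n$, and $c_k=\min\{1,\varepsilon_k\theta_k\}$. The numbers $y_{k,n}$, $\theta_k$ and $c_k$ are nonincreasing in $k$. With this menu PRO runs in polynomial time.

\section{Theoretical Analysis}\label{s:an}

\subsection{Regret Bound}
\begin{theorem}\label{th:up}
Suppose that the law of the state is known and that all $\mu_t$ lie in $[a,1-a]^d$ for some $a\in(0,1/2]$. Then PRO with the general menu is compliant, and
\[
R(T)\le Ca^{-1}d^2\ell^7\,\cC .
\]
The scheme is given $T$, but nothing about $a$, $S$ or the means.
\end{theorem}

The proof has three steps. First, halving limits the number of epochs to $2\ell S$. Next, an estimate that makes monitoring look much more expensive than it is gets refuted quickly. Finally, the regret from undetected changes is paid for by the level that would have detected them. Appendix~\ref{a:track} carries this out for an abstract menu, and Appendix~\ref{a:up} treats the general menu.

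\subsection{Local Minimax Lower Bound}
A \emph{window family} around a sequence $(\mu_t)$ is specified by disjoint intervals on each of which $\mu_t$ is constant. Each interval comes with a list of disjoint windows of equal length and two vectors $\mu^+,\mu^-\in[0,1]^d$ collinear with its mean. A member of the family is obtained by changing the mean on at most one window of each interval, to $\mu^+$ or to $\mu^-$.

\begin{theorem}\label{th:low}
Suppose that all $\mu_t$ lie in $[a,1-a]^d$ and that $\cC\ge2S$. There is a window family around $(\mu_t)$ with at most $2S$ intervals such that, with independent Bernoulli unit latencies, every compliant scheme has
\[
R(T)\ge\frac{a^2}{Cd}\,\cC
\]
on some member. This holds even if the scheme is told the family.
\end{theorem}

On each interval, a scheme either pays the monitoring cost or overlooks a window. Appendix~\ref{a:low} gives the proof.

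\textit{Remark 2:} No lower bound can hold at a single sequence, since a scheme could have that sequence built in. Theorem~\ref{th:low} concerns a learner who knows the sequence, the possible alternative values and their durations. It lacks only the positions and signs of the windows. Up to a factor $Ca^{-3}d^3\ell^7$, the regret of PRO on $(\mu_t)$ is no larger than the worst-case regret of this learner on the family. If $\cC<2S$, Theorem~\ref{th:up} already gives a cost per change that is polylogarithmic in $T$.

\subsection{Minimax Regret of the Size Model}
The \emph{gap} of a mean vector is the difference between its two smallest entries. Define
\[
\Phi=\min_{0<r\le1}\Big\{T\Delta\,\Lambda(r)+\frac{NS}{r\Delta}\Big\}.
\]
\begin{theorem}\label{th:size}
Consider the size model with any size distribution of mean one.
\begin{enumerate}
\item[(a)] PRO with the size menu has $R(T)\le C\ell^7\sqrt{NST}$ on every sequence. If all $\mu_t$ have gap at least $\Delta>0$, then also $R(T)\le C\ell^7\Phi$. The scheme knows none of $\Lambda$, $S$ and $\Delta$.
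\item[(b)] Let $S\ge2(N+1)$ and $\sqrt{NS/T}\le\Delta\le1/4$. With Bernoulli unit latencies, every scheme has $R(T)\ge\Phi/C$ on some sequence whose count is at most $S$ and whose gaps are all at least $\Delta$.
\end{enumerate}
\end{theorem}

The first term of $\Phi$ is the cost of probing with the smallest fraction $r$ of the tasks. The second is the cost of the resulting detection delays. Appendix~\ref{a:size} gives the proof.

\section{Case Studies}\label{s:case}

\subsection{Effect of Task Sizes}
Suppose that $\Pr\{W\le w\}$ is of order $w^\alpha$ as $w\to0$, where $\alpha>0$. Then $\Lambda(r)$ is of order $r^{1+1/\alpha}$. In the range of Theorem~\ref{th:size}(b), the minimax regret is therefore
\[
\tilde\Theta\Big((T\Delta)^{\frac{\alpha}{2\alpha+1}}(NS/\Delta)^{\frac{\alpha+1}{2\alpha+1}}\Big),
\]
with constants depending on the size distribution. Every exponent of $T$ in $(0,1/2)$ arises in this way. Exponential and uniform sizes give $\tilde\Theta((N^2S^2T/\Delta)^{1/3})$. Equal sizes give $\Lambda(r)=r$ and the classical rate $\sqrt{NST}$.

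A scheme whose decisions ignore sizes has the same regret as it would with equal sizes. By Theorem~\ref{th:size}(b), its worst-case regret is $\Omega(\sqrt{NST})$. Without its energy terms, LAGO is such a scheme in the size model, because its whole index is proportional to the task size. Adding a detector that reads only the observed rates, or forced probes that ignore sizes, leaves it polynomially suboptimal for the distributions above.

\subsection{Effect of Energy Budgets}
\begin{corollary}\label{cor}
Work under the assumptions of Theorem~\ref{th:up}.
\begin{enumerate}
\item[(a)] If $\E W^2<\infty$, then $\cC\le S+\sqrt{dST\,\E W^2}$ for all budgets.
\item[(b)] Suppose that there are finitely many states, and that the optimal work vector at $\mu$ is unique and has only positive entries. Then $D_\lambda(\mu)=0$ for all large $\lambda$. On sequences with values in a fixed finite set of such vectors, PRO has $R(T)=O(S\log^7T)$.
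\item[(c)] Suppose that there are finitely many states, that some node is unused by every optimal rule at $\mu$, and that changing its coordinates within $[0,1]$ can lower the optimal latency. Then $D_\lambda(\mu)=\Omega(1/\lambda)$. If a constant fraction of the slots have mean $\mu$, then $\cC=\Omega(\sqrt{ST})$.
\end{enumerate}
The constants in (b) and (c) depend on the system and on the mean vectors.
\end{corollary}

The proof is in Appendix~\ref{a:cor}. For an example, take equal tasks and always accessible nodes with distinct mean task latencies. Without budgets, the slower nodes are idle and (c) applies. If the budgets limit each node to a share of the tasks strictly between $1/(N+1)$ and $1/N$, every node must work and (b) applies. The implicit exploration noticed in \cite{gao} thus lowers the regret from order $\sqrt T$ to a polylogarithm, each measured against its own benchmark.

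\section{Conclusion}\label{s:con}
For interior means and a known workload law, we characterized the local minimax cost of breakpoints among compliant schemes, up to factors polynomial in $d$ and $\log T$ and an additive term of order $S$. One scheme attains it with no knowledge of the changes. In the size model, the Lorenz curve gives the minimax regret up to logarithms. We have not closed the gap in $d$ for general systems. Nor have we treated budgets with an unknown workload law, or lower bounds for schemes that move energy between slots.

\begin{thebibliography}{99}
\bibitem{gao}X. Gao, X. Huang, Z. Shao, and Y. Yang, ``Green offloading in fog-assisted IoT systems: An online perspective integrating learning and control,'' arXiv:2008.00199, 2020.
\bibitem{gm}A. Garivier and E. Moulines, ``On upper-confidence bound policies for switching bandit problems,'' in \emph{Proc. ALT}, 2011.
\bibitem{ago}P. Auer, P. Gajane, and R. Ortner, ``Adaptively tracking the best bandit arm with an unknown number of distribution changes,'' in \emph{Proc. COLT}, 2019.
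\bibitem{cllw}Y. Chen, C.-W. Lee, H. Luo, and C.-Y. Wei, ``A new algorithm for non-stationary contextual bandits: Efficient, optimal and parameter-free,'' in \emph{Proc. COLT}, 2019.
\bibitem{master}C.-Y. Wei and H. Luo, ``Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach,'' in \emph{Proc. COLT}, 2021.
\bibitem{wgl}H. Wu, X. Guo, and X. Liu, ``Adaptive exploration-exploitation tradeoff for opportunistic bandits,'' in \emph{Proc. ICML}, 2018.
\bibitem{neely}M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{sun}Y. Sun \textit{et al.}, ``Adaptive learning-based task offloading for vehicular edge computing systems,'' \emph{IEEE Trans. Veh. Technol.}, vol. 68, 2019.
\bibitem{sk}J. Suk and S. Kpotufe, ``Tracking most significant arm switches in bandits,'' in \emph{Proc. COLT}, 2022.
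\bibitem{zhang}M. Zhang, ``Toward optimal switching regret for multi-armed bandits with oblivious adversary,'' arXiv:2609.13547, 2026.
\bibitem{ym}J. Y. Yu and S. Mannor, ``Piecewise-stationary bandit problems with side observations,'' in \emph{Proc. ICML}, 2009.
\bibitem{mm}S. Mukherjee and O.-A. Maillard, ``Distribution-dependent and time-uniform bounds for piecewise i.i.d bandits,'' arXiv:1905.13159, 2019.
\bibitem{ljl}S. Liu, J. Jiang, and X. Li, ``Non-stationary bandits with knapsacks,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{dec}D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin, ``The statistical complexity of interactive decision making,'' arXiv:2112.13487, 2021.
\bibitem{gl}T. L. Graves and T. L. Lai, ``Asymptotically efficient adaptive choice of control laws in controlled Markov chains,'' \emph{SIAM J. Control Optim.}, vol. 35, 1997.
\bibitem{wf}A. Wagenmaker and D. J. Foster, ``Instance-optimality in interactive decision making: Toward a non-asymptotic theory,'' in \emph{Proc. COLT}, 2023.
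\bibitem{cl}T. T. Cai and M. G. Low, ``A framework for estimation of convex functions,'' \emph{Statistica Sinica}, vol. 25, 2015.
\bibitem{little}N. Littlestone, ``Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,'' \emph{Machine Learning}, vol. 2, 1988.
\bibitem{rvr}D. Russo and B. Van Roy, ``An information-theoretic analysis of Thompson sampling,'' \emph{J. Mach. Learn. Res.}, vol. 17, 2016.
\end{thebibliography}

\appendices

\section{A Tracking Lemma}\label{a:track}

Within an epoch, define
\[
I_k(\mu)=\max_jx_j(\pi^k)(\mu_j-\hat\mu_j)^2 .
\]
\begin{lemma}\label{l:track}
Fix $A\ge1$, a level $k^*$ and deterministic numbers $f_1,\dots,f_T\ge0$. Suppose that, with probability at least $1-1/T$, the menu in force in each slot $t$ satisfies
\begin{align}
g_{\mu_t}(\pi^l)&\le A\big(c_k+\lambda_kI_k(\mu_t)\big)\quad\text{for all }k\le l,\label{M1}\\
c_{k^*}&\le f_t+\lambda_{k^*}I_{k^*}(\mu_t).\label{M2}
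\end{align}
Then $R(T)\le CA\big(\ell^2\sum_tf_t+\ell^7\lambda_{k^*}S\big)$.
\end{lemma}

The rest of this appendix is the proof. Write $\lambda=\lambda_{k^*}$ and $c=c_{k^*}$, noting that $c$ depends on the epoch. Call an interval \emph{stationary} if $\mu_t$ is constant on it.

\subsection{Estimation}
We use two events.
\begin{itemize}
\item $\mathcal E_1$: for every coordinate, the average of any $k$ consecutive observations is within $\sqrt{2\ell/k}$ of the average of their means.
\item $\mathcal E_2$: in every interval $J$, each coordinate $j$ is observed at least $\frac12\sum_{t\in J}x_j(\pi_t)-4\ell$ times.
\end{itemize}
By the Azuma--Hoeffding inequality, $\mathcal E_1$ fails with probability at most $2dT^2e^{-4\ell}$. If $\xi_t$ indicates an observation of $j$, then $\exp\sum_t(x_j(\pi_t)/2-\xi_t)$ is a supermartingale. So $\mathcal E_2$ fails with probability at most $dT^2e^{-4\ell}$. These sum to less than $1/T$. Assume both events.

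The observations of a coordinate between resets form a \emph{run}. If all observations of a run have the same mean, the nearest grid point is never deleted. So every reset can be charged to a distinct change, and there are at most $S$ runs in total. When a median is refuted, the remaining candidates lie on one side of it. Hence a run has at most $\ell$ refutations.

It follows that there are at most $2\ell S$ epochs and $2\ell^2S$ phases. Let $s$ be the number of maximal stationary intervals in the played part of a phase. Then
\begin{equation}\label{e:pieces}
\sum_{\text{phases}}s\le3\ell^2S .
\end{equation}

Let $J$ be a stationary interval inside an epoch, with mean $\mu$, and let $\delta=\mu-\hat\mu$. Suppose that $j$ is observed $v\ge1$ times in $J$. The first $v-1$ observations did not refute $\hat\mu_j$, so $(v-1)\delta_j^2\le(3+\sqrt2)^2\ell$. Thus $v\delta_j^2\le21\ell$, which also holds for $v=0$. By $\mathcal E_2$,
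\[
\sum_{t\in J}x_j(\pi_t)\delta_j^2\le50\ell .
\]
Each active level is drawn with probability at least $1/\ell$. Therefore, for every $k$,
\begin{equation}\label{e:info}
\#\{t\in J:\text{level }k\text{ is active}\}\cdot I_k(\mu)\le H .
\end{equation}

\subsection{Revealing Blocks}
Call a dyadic block $J\subseteq[1,T]$ \emph{$k$-revealing} if it is stationary, with mean $\mu$, and $|J|I_k(\mu)>H$. By \eqref{e:info}, if level $k$ is switched on in such a block, the epoch ends before the last slot of the block.

The means are deterministic, so the revealing blocks are determined before the switches of the phase are drawn. In any family of at least $4\ell/\rho_k$ blocks determined at that time, level $k$ is switched on in some member, except with probability $e^{-4\ell}$. We apply this to at most $\ell+1$ families per phase, and there are at most $T$ phases.

Let $\mathcal E$ be the event that none of these applications fails, that $\mathcal E_1$ and $\mathcal E_2$ hold, and that \eqref{M1} and \eqref{M2} hold. Then $\Pr\{\mathcal E\}\ge1-3/T$. The next two subsections work on $\mathcal E$.

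\subsection{Upper Bound on $mc$}
We claim that a phase played in full satisfies
\begin{equation}\label{e:mc}
mc\le4\sum_{t\in\text{phase}}f_t+\Gamma\lambda s .
\end{equation}
Suppose not. Then $mc>\Gamma\lambda$, so $k^*<h$ and $B\ge\Gamma\lambda$. More than half of the slots have $f_t\le c/2$, and in those slots $I_{k^*}(\mu_t)\ge c/(2\lambda)$ by \eqref{M2}.

Let $b$ be the power of two in $(2H\lambda/c,\,4H\lambda/c]$. Then $1\le b\le m$. Every stationary dyadic block of length $b$ that contains one of these slots is $k^*$-revealing. Since $mc>16H\lambda s$, the number of $k^*$-revealing blocks of length $b$ is at least
\[
\frac m{2b}-s\ge\frac{mc}{16H\lambda}=\frac{\min\{mc,B\}}{16H\lambda\rho_{k^*}}\ge\frac{4\ell}{\rho_{k^*}} .
\]
So level $k^*$ is switched on in one of them, and the phase is not played in full. This contradiction proves \eqref{e:mc}.

The last phase of an epoch either has length one or is twice as long as a fully played phase. By \eqref{e:pieces} and \eqref{e:mc},
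\begin{equation}\label{e:Psi}
\Psi:=\sum_{\text{phases}}(\Gamma\lambda+2mc)\le C\Big(\sum_tf_t+\ell^5\lambda S\Big).
\end{equation}
We also have, whether or not $\mathcal E$ holds,
\begin{equation}\label{e:B}
B\le\Gamma\lambda+2mc .
\end{equation}
Indeed, $B\le\Gamma\lambda$ if $h\le k^*$. Otherwise $B=2\Gamma\lambda_{h-1}<2mc_{h-1}\le2mc$.

\subsection{Upper Bound on the Regret of a Phase}
Split the scheduled slots of the phase, up to slot $T$, into maximal stationary intervals. Split each of these into at most $2\ell$ dyadic blocks, called \emph{cells}. At most $2\ell s$ cells are entered.

The \emph{rank} of a cell is the largest $k\le h$ for which it is $k$-revealing, or $-1$ if there is none. For $k\ge0$, consider the first $\lceil4\ell/\rho_k\rceil$ cells of rank $k$, if that many exist. Level $k$ is switched on in one of them, and no later cell is entered. So at most $5\ell/\rho_k$ cells of rank $k$ are entered.

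Fix an entered cell $J$ with mean $\mu$ and rank $k$, and put $k'=\max\{k+1,k^*\}$. Let $Z_J$ be the sum of $c_l$ over its played slots and their active levels $l$. We treat two groups of levels.
\begin{itemize}
\item For $l<k'$, apply \eqref{M1} with both indices equal to $l$, and then \eqref{e:info}. Since $\sum_{l<k'}\lambda_l\le\lambda_{k'}$, these levels contribute at most $A(Z_J+H\lambda_{k'})$.
\item Levels $l\ge k'$ can be active only if $k'\le h$. In that case $J$ is not $k'$-revealing, and $c_{k'}\le c$. By \eqref{M1} for the pair $k'\le l$, these levels together contribute at most $A(|J|c+H\lambda_{k'})$.
\end{itemize}
If $k<k^*$, then $\lambda_{k'}=\lambda$. For a fixed $k\in[k^*,h]$, we have $\Gamma\lambda_k\le B$, so the terms $2H\lambda_{k'}$ of the entered cells of rank $k$ sum to at most
\[
\frac{20\ell H\lambda_k}{\rho_k}\le\Gamma\lambda_k\max\Big\{1,\frac{mc_k}B\Big\}\le\max\{B,mc\}.
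\]
With $Z=\sum_JZ_J$, the regret of the phase is thus at most
\begin{equation}\label{e:phase}
A\big(Z+mc+4\ell H\lambda s+\ell\max\{B,mc\}\big).
\end{equation}

\subsection{Upper Bound on the Total Regret}
A phase has at most $\ell$ levels and $\ell$ block lengths. Given the history at its start, each such pair adds at most $\rho_kmc_k\le B$ to the expectation of $Z$. By \eqref{e:B}, $\E\sum_{\text{phases}}Z\le\ell^2\,\E\Psi$.

Off $\mathcal E$, the regret is at most $T$ and $\Psi\le(\Gamma\lambda+4)T$. Hence $\E\Psi$ also obeys the bound \eqref{e:Psi}. Summing \eqref{e:phase} and using \eqref{e:pieces} gives
\[
R(T)\le CA\big(\ell^2\,\E\Psi+\ell^5\lambda S\big)+3,
\]
which proves Lemma~\ref{l:track}.\hfill$\blacksquare$

\section{Proof of Theorem \ref{th:up}}\label{a:up}

PRO plays mixtures of rules in $\Pi$, so it is compliant. For the regret we need one identity.

\begin{lemma}\label{l:refl}
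Let $\nu\in[a,1-a]^d$, $\nu^+\in[0,1]^d$ and $\nu^-=\nu-a(\nu^+-\nu)$. Then $\nu^-\in[0,1]^d$, and
\[
G=g_{\nu^+}(\pi)+a^{-1}g_{\nu^-}(\pi)-(1+a^{-1})g_\nu(\pi)
\]
does not depend on $\pi$.
\end{lemma}
\begin{IEEEproof}
Each coordinate of $\nu^-$ is within $a$ of that of $\nu$. The terms in $u(\pi)$ cancel because $\nu^++a^{-1}\nu^-=(1+a^{-1})\nu$.
\end{IEEEproof}

We may assume $T\ge2/a$, since $R(T)\le T$. On $\mathcal E_1$, each interval used to delete candidates has upper end at least $a+1/T$ and lower end at most $1-a-1/T$. A nonempty candidate set therefore has maximum at least $a$ and minimum at most $1-a$. Its median is at least $a/2-1/(2T)\ge a/4$, and likewise at most $1-a/4$. So $\hat\mu\in[a/4,1-a/4]^d$.

Fix a level $k$ and a vector $\mu\in[0,1]^d$. Write $\delta=\mu-\hat\mu$ and $\beta=\beta_k$. By convexity, $\pi^k\in\Pi_k$. Every $\pi\in\Pi_k$ has $x_j(\pi)\le d\,x_j(\pi^k)$, so
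\begin{equation}\label{e:dom}
4\beta\|\delta\|_\pi^2\le4\beta d^2I_k(\mu)=\lambda_kI_k(\mu).
\end{equation}

\subsection{Verification of \eqref{M1}}
Let $l\ge k$ and $\mu^-=\hat\mu-a\delta/4$. Applying Lemma~\ref{l:refl} with margin $a/4$ to $\pi^l$ and $\pi^k$ gives
\[
g_\mu(\pi^l)\le(1+4/a)g_{\hat\mu}(\pi^l)+g_\mu(\pi^k)+(4/a)g_{\mu^-}(\pi^k).
\]
Here $g_{\hat\mu}(\pi^l)\le2c_l\le2c_k$. Since $\pi^k\in\Pi_k$, both $g_\mu(\pi^k)$ and $g_{\mu^-}(\pi^k)$ are at most $2c_k+2\beta\|\delta\|_{\pi^k}^2$. By \eqref{e:dom}, condition \eqref{M1} holds with $A=32/a$.

\subsection{Verification of \eqref{M2}}
Let $\pi^\circ$ attain $D_\beta(\mu)$. From $\|\mu'-\mu\|_{\pi^\circ}^2\le2\|\mu'-\hat\mu\|_{\pi^\circ}^2+2\|\delta\|_{\pi^\circ}^2$ we get
\[
c_k\le F_{2\beta}(\pi^\circ;\hat\mu)\le v:=D_\beta(\mu)+2\beta\|\delta\|_{\pi^\circ}^2 .
\]
Suppose that $c_k>2D_\beta(\mu)$. Then $4\beta\|\delta\|_{\pi^\circ}^2\ge v>0$. Mix $\pi^\circ$, with weight $c_k/v$, with a rule attaining $D_{2\beta}(\hat\mu)$. By convexity the mixture $\pi$ lies in $\Pi_k$, and $4\beta\|\delta\|_\pi^2\ge c_k$. By \eqref{e:dom}, $c_k\le\lambda_kI_k(\mu)$. So in all cases
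\[
c_k\le2D_{\beta_k}(\mu)+\lambda_kI_k(\mu).
\]

\subsection{Choice of the Level}
Given $\lambda\ge1$, let $k^*$ be the least integer with $\beta_{k^*}\ge\lambda$, so that $\lambda_{k^*}\le8d^2\lambda$. If $k^*>K$, then $R(T)\le T\le8d^2\lambda$. Otherwise Lemma~\ref{l:track} applies with $f_t=2D_\lambda(\mu_t)$. In both cases,
\[
R(T)\le Ca^{-1}\Big(\ell^2\sum_tD_\lambda(\mu_t)+\ell^7d^2\lambda S\Big).
\]
Taking the infimum over $\lambda$ completes the proof.\hfill$\blacksquare$

\section{Proof of Theorem \ref{th:low}}\label{a:low}

\begin{lemma}\label{l:com}
Let $P$ and $P'$ be the laws of a run in two environments with independent Bernoulli unit latencies. Suppose that they agree before a window, and have means $\mu\in[a,1-a]^d$ and $\mu+\delta$ in it. Let $U$ be the sum of $\delta_j^2$ over all observations made in the window before its last slot. Any event $\mathcal A$ determined by the rules used in the window satisfies
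\[
P'(\mathcal A)\ge P(\mathcal A)-64\,\E_PU/a-1/8 .
\]
\end{lemma}
\begin{IEEEproof}
Stop the history just before any feedback that would raise the running value of $U$ above $a/64$, and at the latest just before the feedback of the last slot. The event $\mathcal A\cap\{U\le a/64\}$ is determined by the stopped history.

An observation of $j$ adds at most $\delta_j^2/(a(1-a))$ to the Kullback--Leibler divergence $\mathrm{KL}(P'\|P)$. For the stopped histories this divergence is thus at most $1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$. Markov's inequality for $U$ under $P$ finishes the proof.
\end{IEEEproof}

\subsection{The Intervals}
Put $\lambda=\cC/(2S)\ge1$. By \eqref{e:C}, $\sum_tD_\lambda(\mu_t)\ge\lambda S$.

There are at most $S$ maximal stationary intervals. Cut each of them from left to right, closing an interval as soon as its length $m$ and its value $D=D_\lambda(\mu)$ satisfy $mD\ge\lambda$. This leaves at most $S$ remainders. Every resulting interval has $mD\le2\lambda$, because $D\le1\le\lambda$.

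If at least $S$ intervals were closed, keep $S$ of them. Otherwise keep all intervals with $D>0$, including remainders. We have kept at most $2S$ intervals, and
\begin{equation}\label{e:sum}
\sum_{\text{kept}}\min\{mD,\lambda\}\ge\lambda S/2=\cC/4 .
\end{equation}

\subsection{The Alternatives}
Fix a kept interval, with mean $\mu$. Put $\varepsilon=aD/4$ and
\[
\bar x_j=\max\{x_j(\pi):\pi\in\Pi,\ g_\mu(\pi)\le\varepsilon\}.
\]
Mixing with an optimal rule shows that every $\pi\in\Pi$ satisfies
\begin{equation}\label{e:xbar}
x_j(\pi)\le\bar x_j\big(1+g_\mu(\pi)/\varepsilon\big).
\end{equation}
Let $\bar\pi$ be the uniform mixture of the $d$ maximizers, so that $g_\mu(\bar\pi)\le\varepsilon$. By \eqref{e:D}, there is $\mu^+=\mu+\delta\in[0,1]^d$ with
\[
g_{\mu^+}(\bar\pi)\ge D+\lambda M/d,\qquad M=\sum_j\bar x_j\delta_j^2 .
\]
Let $\mu^-=\mu-a\delta$. Evaluating the constant $G$ of Lemma~\ref{l:refl} at $\bar\pi$ gives, for all $\pi\in\Pi$,
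\begin{equation}\label{e:G}
g_{\mu^+}(\pi)+a^{-1}g_{\mu^-}(\pi)\ge G\ge D/2+\lambda M/d .
\end{equation}
Set $\tau=\min\{m,\lceil a/(4096M)\rceil\}$, with $\tau=m$ if $M=0$. Choose $\lfloor m/\tau\rfloor\ge m/(2\tau)$ disjoint windows of length $\tau$. None of these choices depends on the scheme.

\subsection{The Regret}
Draw a member of the family independently on each interval. With probability $1/2$ the interval is unchanged. Otherwise the window and the sign are uniform. Condition on the history before the interval.

If the expected regret on the unchanged interval is at least $m\varepsilon$, the interval contributes at least $amD/8$.

Otherwise \eqref{e:xbar} gives $\E\sum_t\|\delta\|_{\pi_t}^2\le2mM$ on the unchanged interval. If $\tau\ge2$, the average of $\E_PU$ over the windows is at most $4\tau M\le a/512$, for either sign. If $\tau=1$, then $U=0$.

For a window, let $\mathcal A$ be the event that $\sum_tg_{\mu^+}(\pi_t)\ge\tau G/2$, summed over the window. On its complement, $\sum_tg_{\mu^-}(\pi_t)\ge a\tau G/2$ by \eqref{e:G}. Write $P^\pm$ for the laws under the two signs. By Lemma~\ref{l:com}, the average of $P^+(\mathcal A)+P^-(\mathcal A^c)$ over the windows is at least $1/2$. So the interval contributes at least $a\tau G/16$. Moreover, \eqref{e:G} gives
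\[
\tau G\ge\min\{mD/2,\ a\lambda/(4096d)\}.
\]

In both cases the interval contributes at least $a^2\min\{mD,\lambda\}/(Cd)$. A compliant scheme has nonnegative regret in every slot, so \eqref{e:sum} completes the proof.\hfill$\blacksquare$

\section{Proof of Theorem \ref{th:size}}\label{a:size}

\subsection{The Thresholds}
The probability mass below the $v$-th smallest of $t_0$ tagged sizes is a uniform order statistic. By Chernoff's bounds, it lies in $[v/(2t_0),3v/(2t_0)]$ except with probability $2e^{-v/12}$. With probability at least $1-1/T$, this holds for all powers of two $t_0\le T$ and all $48\ell\le v\le t_0$. Assume this event.

Each threshold in use then has mass in $[q_k,4q_k]$ below it. The mean size below a threshold is at most the threshold and at most $1$. Hence, for both kinds of rule and all $n\ne\hat n$,
\begin{equation}\label{e:xu}
x_n(\pi^k)\ge y_{k,n},\qquad x_{\hat n}(\pi^k)\ge1/2\ge y_{k,n},\qquad u_n(\pi^k)\le4y_{k,n}\theta_k .
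\end{equation}
Fix $k$ and $\mu=\mu_t$, and write $\varepsilon=\varepsilon_k$ and $\iota=\lambda_kI_k(\mu)$. By \eqref{e:xu}, the estimation errors at $n$ and $\hat n$ are each at most $\sqrt{I_k(\mu)/y_{k,n}}$. Therefore
\begin{equation}\label{e:err}
|\mu_n-\mu_{\hat n}-\hat\Delta_n|\le\sqrt{\iota(\hat\Delta_n+\varepsilon)}\le(\hat\Delta_n+\varepsilon)/4+\iota .
\end{equation}

\subsection{Verification of \eqref{M1}}
For $l\ge k$,
\[
g_\mu(\pi^l)=\big(\mu_{\hat n}-\min_n\mu_n\big)+\sum_{n\ne\hat n}u_n(\pi^l)(\mu_n-\mu_{\hat n}).
\]
By \eqref{e:err}, the first term is at most $\max\{0,\varepsilon-3\hat\Delta\}/4+\iota$. If $\theta_k<1$, then $p_k\le1/8$ and so $\hat\Delta\ge3\varepsilon$. The first term is thus always at most $\varepsilon\theta_k/4+\iota$.

By monotonicity in the level, $u_n(\pi^l)\le4y_{k,n}\theta_k$. So the second term is at most
\[
5\theta_k\sum_{n\ne\hat n}y_{k,n}(\hat\Delta_n+\varepsilon)+\iota=\tfrac52\varepsilon\theta_k+\iota .
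\]
Since also $g_\mu\le1$, condition \eqref{M1} holds with $A=3$.

\subsection{Verification of \eqref{M2}}
Let $\Delta_t$ be the gap of $\mu_t$, and let $r_t=\min\{1,5\varepsilon/\Delta_t\}$. We show that \eqref{M2} holds at level $k$ with
\begin{equation}\label{e:ft}
f_t=2\varepsilon\Lambda(r_t)/r_t+192\ell/t .
\end{equation}
If $\iota\ge\varepsilon$, then $c_k\le\iota$. If $q_k>p_k$ and $t\ge2$, then $t\le2t_0$ and
\[
c_k\le\min\{1,\varepsilon\}\le4p_k\le96\ell/t_0\le192\ell/t .
\]
The case $t=1$ is trivial.

It remains to treat $\iota<\varepsilon$ and $q_k=p_k$. If $\hat n$ is a best node of $\mu$, apply \eqref{e:err} to a node with $\hat\Delta_n=\hat\Delta$. Otherwise apply it to a best node. Either way $\Delta_t\le\frac54(\hat\Delta+\varepsilon)$, so $\min\{1,8p_k\}\le r_t$.

If $p_k>1/8$, then $r_t=1$ and $c_k\le\varepsilon\le f_t$. Otherwise the threshold has mass at most $4p_k$ below it, so $\Lambda(8p_k)\ge4p_k\theta_k$. This gives $\theta_k\le2\Lambda(r_t)/r_t$, and again $c_k\le f_t$.

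\subsection{Proof of (a)}
Given $r\in(0,1]$, take the least $k^*$ with $\lambda_{k^*}\ge40N/(r\Delta)$. If $k^*>K$, then $R(T)\le T\le40N/(r\Delta)$. Otherwise $\varepsilon_{k^*}\le r\Delta/5$ and $r_t\le r$, so $f_t\le\Delta\Lambda(r)+192\ell/t$. Lemma~\ref{l:track} and minimization over $r$ give $R(T)\le C\ell^7\Phi$.

Without a gap assumption, \eqref{e:ft} gives $f_t\le16N/\lambda_{k^*}+192\ell/t$. Take the least $k^*\ge0$ with $\lambda_{k^*}\ge\sqrt{NT/S}$. Since $N<S\le2NT$, this is a valid level and $\lambda_{k^*}\le2\sqrt{NT/S}$. Lemma~\ref{l:track} then gives $R(T)\le C\ell^7\sqrt{NST}$.

\subsection{Proof of (b)}
Take $S'=\lfloor(S-N-1)/2\rfloor\in[S/6,S/2]$ intervals of length $m=\lfloor T/S'\rfloor\ge T/(2S')$. Put
\[
\varphi=\min_{0<r\le1}\Big\{m\Delta\Lambda(r)+\frac N{r\Delta}\Big\},\qquad\tau=\lceil2^{-16}\varphi/\Delta\rceil .
\]
Then $S'\varphi\ge\Phi/6$. Taking $r=1$ and using $\Delta^2\ge NS/T$ gives $\varphi\le2m\Delta$, so $\tau\le m$. Each interval contains at least $m/(2\tau)$ disjoint windows of length $\tau$.

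By default, node $0$ has mean $1/2$ and the fog nodes have mean $1/2+\Delta$. Independently on each interval, with probability $1/2$, a uniform fog node has mean $1/2-\Delta$ on a uniform window. Every resulting sequence has gap $\Delta$ and count at most $S$.

Condition on the history before an interval. If the expected regret on the unchanged interval is at least $\varphi/32$, the interval contributes at least $\varphi/64$. Suppose that it is smaller.

Let $\bar r$ be the expected fraction of its tasks sent to fog nodes when it is unchanged. A rule that offloads with probability $r$ offloads expected work at least $\Lambda(r)$. By convexity, $m\Delta\Lambda(\bar r)<\varphi/32$. The definition of $\varphi$ then gives $\bar r\le2N/(\varphi\Delta)$.

Apply Lemma~\ref{l:com} with $a=1/4$. If $\tau=1$, then $U=0$. If $\tau\ge2$, the average of $\E_PU$ over nodes and windows is at most
\[
4\Delta^2\cdot\frac{2\tau\bar r}N\le\frac{16\tau\Delta}\varphi\le2^{-11}.
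\]
Let $\mathcal A$ be the event that $\sum_tu_0(\pi_t)\ge\tau/2$ over the window. On the unchanged interval, the expected offloaded work is less than $\varphi/(32\Delta)\le m/16$. By Markov's inequality, the average of $P(\mathcal A)$ is at least $3/4$. Hence the average of $P'(\mathcal A)$ is at least $1/2$.

On $\mathcal A$, the changed window has regret at least $\tau\Delta/2$. So each interval contributes at least $\varphi/C$, and summing over the intervals proves (b).\hfill$\blacksquare$

\section{Proof of Corollary \ref{cor}}\label{a:cor}

(a) We use the posterior sampling argument of \cite{rvr}. The objective in \eqref{e:D} is affine in $(x,u)$, which ranges over a compact convex set. By the minimax theorem, it suffices to respond to a finitely supported random vector $\mu'=\mu+\delta$.

Let $\pi'$ be optimal for $\mu'$, and let $\pi$ be the mixture of these rules. The Cauchy--Schwarz inequality gives $u_j(\pi')^2\le x_j(\pi')\,\E W^2$. Hence
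\[
\E g_{\mu'}(\pi)=\E\langle\delta,u(\pi)-u(\pi')\rangle
\le\sum_j\sqrt{\E\delta_j^2\;x_j(\pi)\,\E W^2}
\le\lambda\,\E\|\delta\|_\pi^2+\frac{d\,\E W^2}{4\lambda}.
\]
So $D_\lambda(\mu)\le d\,\E W^2/(4\lambda)$. Optimizing over $\lambda\ge1$ gives the claim.

(b) The work vectors form a polytope. A unique optimal point stays optimal when $\|\mu'-\mu\|_\infty\le r$, for some $r>0$. Let $\pi$ be an optimal rule. All $x_j(\pi)$ are positive, and $g_{\mu'}\le1$. Hence $F_\lambda(\pi;\mu)=0$ once $\lambda r^2\min_jx_j(\pi)\ge1$. On the sequences considered, $\cC=O(S)$, and Theorem~\ref{th:up} applies.

(c) The compliant rules form a polytope. For each coordinate $j$ of the unused node, $x_j$ and $u_j$ vanish on its optimal face. Checking the vertices gives a constant $M$ with $x_j(\pi),u_j(\pi)\le Mg_\mu(\pi)$ on $\Pi$.

Let $\mu'$ differ from $\mu$ only at these coordinates, of which there are at most two, and lower the optimal latency by $\gamma>0$. Let $\pi$ attain $D=D_\lambda(\mu)$, so that $g_\mu(\pi)\le D$. Then
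\[
D\ge g_{\mu'}(\pi)-\lambda\|\mu'-\mu\|_\pi^2\ge\gamma-2MD-2\lambda MD .
\]
Thus $D\ge\gamma/(1+2M+2\lambda M)$. Substituting this into \eqref{e:C} gives the last claim.\hfill$\blacksquare$

\end{document}
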